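# Learning to Offload with Square-Root Regret and Polylogarithmic Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical inference, the label and the service time of a task are learned only by offloading it. Algorithms based on Lyapunov drift lose $O(1/V)$ in accuracy with queues of size $O(V)$, so over $N$ tasks they guarantee $\sqrt N$ regret only with queues of size $\sqrt N$. We show that learning does not require this tradeoff. Let labels and service times be arbitrary, and let tasks arrive at a bounded rate. Our algorithm, Laplace-EXP4, never delays a task by more than $O(D\log^2N)$. Its regret is $\tilde O(\sqrt{DN\log M}+DM)$ against the best of $M$ policies whose own delay is at most $D$, even if that policy fully loads the link. The result extends to several servers and queues, and to general adversarial bandits with expert advice, queue constraints and a null action. The main tool is a sampling scheme that switches policies frequently while the unobserved effects of the switches on the queues cancel exactly in distribution. Lower bounds show that some extra delay is necessary, and that the term linear in $M$ cannot be removed in general.**

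***Index Terms*—hierarchical inference, adversarial bandits, queue constraints, accuracy-delay tradeoff**

## I. Introduction

A hierarchical inference system runs a small model on each client and sends selected tasks over a shared link to a more accurate server. Offloading corrects errors, but it delays other tasks. The rule for selecting tasks has to be learned from the offloaded tasks alone.

Beytur, Aydin, de Veciana and Vikalo [1] posed this problem for multiple clients. They use utilization as a proxy for delay, and their algorithm Ly-EXP4 feeds a drift-plus-penalty loss to EXP4. Their bounds give an accuracy gap of $O(1/V)$ and a virtual queue of size $O(V)$. Reducing the gap to the statistical limit $N^{-1/2}$ therefore calls for a queue of order $\sqrt N$. This leaves a basic question open. *If some policy is both accurate and fast, can a learner match its accuracy while being nearly as fast?*

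There is reason to expect a negative answer. Consider two policies that each fill the link exactly and keep the queue short, but whose bursts occur at different times. A switch between them leaves some excess work or idle time. The learner cannot compute the amount, because it has not seen the service times of the policy it was not following. These amounts add up like a random walk. Draining the queue after each switch removes them, but it puts a price on switching, and bandits with switching costs have regret $\tilde\Theta(N^{2/3})$ [2], [3].

We show that the answer is nevertheless positive. A factor $O(\log^2N)$ in delay is enough for square-root regret, without any stochastic assumption.

### A. Related Work

Online hierarchical inference has been studied with a fixed offloading price [4] and with long-term resource constraints [1], [5]. Learning to defer to a congested expert is treated under stochastic models in [6], [7].

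For arbitrary traffic, drift-plus-penalty [8] and related methods trade utility against backlog when the network state is known before each decision [9]. Dai and Huang [10] allow bandit feedback, against reference policies that leave spare capacity. In online convex optimization with adversarial constraints, the guarantees of [11], [12] allow violations of order at least $\sqrt N$.

The closest benchmarks to ours are those of Braverman, Liu, Mao, Schneider and Xue. In [13] they compete with approximately paced experts under bandit feedback, but constrain only the learner's total spending. In [14] the learner can itself be kept paced, using full information and fractional actions. Geulen, Vöcking and Winkler [15] also obtain square-root regret for buffering problems with full information. To our knowledge, no earlier result gives square-root regret and subpolynomial backlog when adversarial service times are seen only for the chosen action and the comparator has no spare capacity.

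We use three ideas from other settings. Keeping a walk bounded by making a fixed law stationary comes from online discrepancy [16], where each increment is seen before it is signed. Here the increments are hidden. The insensitivity of the Laplace density to shifts is used as in [17]. Finally, Cesa-Bianchi et al. [18] let the gain from reacting to losses at a random time scale pay for the variance of block estimates. Our exploitation blocks apply that principle.

### B. Contributions

- We prove that square-root regret is compatible with a hard delay bound within a polylogarithmic factor of the comparator's delay (Theorem 1). The learner does not need to know which policies meet the delay target.
- We construct a scheme that resamples experts at a high rate with exactly prescribed marginals, and keeps all queues short using only bandit feedback (Propositions 1 and 2).
- We prove that with no extra delay the regret can be $\tilde\Omega(N^{2/3})$. We also show that our regret bound is optimal up to logarithms over a range of parameters, including its additive dependence on the number of experts (Theorem 2).

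## II. System Model

Tasks $n=1,\dots,N$ arrive from any number of clients. For each task the system takes an action $I_n\in\{0,1,\dots,K\}$. Action $0$ keeps the task local. The other actions are offloading options, such as different servers or compression levels.

There are $d$ queues. Action $i$ has loss $\ell_n(i)\in[0,1]$ and brings work $X_n(i)\in[0,1]^d$, with $X_n(0)=0$. The queues can serve $\rho_n\in\mathbb R_+^d$ units of work before the next task arrives. Thus $Q_1=0$ and

$$Q_{n+1}=\max[Q_n+X_n(I_n)-\rho_n,\,0]. \tag{1}$$

Maxima and inequalities involving vectors are coordinatewise. The *net work* of an interval of tasks is the sum of $X_n(I_n)-\rho_n$ over it. By (1), each coordinate of $Q_n$ is the largest net work of a possibly empty interval ending at $n-1$. Only intervals that begin after the queues were last empty need to be considered.

**Definition 1 (Delay).** *The delay of an action sequence is $\max_n\|Q_n+X_n(I_n)\|_\infty$.*

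For unit-rate first-come-first-served links, $\rho_n$ is the interarrival time, and this quantity bounds the sojourn time of every offloaded task.

There are $M$ policies, called experts. Before acting, the learner sees the action $a_n(m)$ advised by each expert $m$. After acting, it sees only $\ell_n(I_n)$, $X_n(I_n)$ and $\rho_n$. As in the analysis of [1], this feedback is available before the next decision. The whole sequence $(a_n,\ell_n,X_n,\rho_n)_{n\le N}$ is arbitrary and fixed in advance. We take $N,M\ge2$ and $K\geq 1$, and write $\log$ for $\log_2$.

The feedback model of [1] is the case $K=d=1$, $\ell_n(0)=1$, $\ell_n(1)=1-Y_n$, where $Y_n$ indicates a local error. Keeping a task local then reveals nothing. The loss $\ell_n(I_n)$ differs from the error indicator $Y_n(1-I_n)$ by a term that is the same for all policies.

### A. Problem Formulation

Fix $D\ge1$. An expert is *feasible* if its own action sequence has delay at most $D$. Let $M_0$ be the number of infeasible experts, which the learner does not know. When some expert is feasible, the regret is

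$$R_N=\mathbb E\sum_{n=1}^N\ell_n(I_n)-\min_{m\text{ feasible}}\sum_{n=1}^N\ell_n(a_n(m)). \tag{2}$$

The learner must have delay at most $B$ on every sample path. Our only assumption is that arrivals are slow enough for a full queue to be drained.

**Assumption 1.** *The learner knows an integer $L$ such that any $L$ consecutive vectors $\rho_n$ sum to at least $B$ in every coordinate.*

If $\rho_n\ge\rho>0$, as for the virtual queue of [1], one can take $L=\lceil B/\rho\rceil$.

## III. Offloading Using Laplace-EXP4 (Lap-EXP4)

The algorithm works in blocks of $\tau=2^{h-1}L$ tasks. A block is divided into $2^{h-1}$ consecutive *leaves* of $L$ tasks each, which are arranged in a complete binary tree with $h$ levels. We identify a node $A$ with its interval of tasks, and denote its left and right children by $A^-$ and $A^+$. A distribution $w$ on the experts is fixed throughout the block. Set

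$$\varepsilon=\frac1{4h},\qquad \sigma=\frac{16dD}{\varepsilon},\qquad \eta=\frac1{700\tau}. \tag{3}$$

Throughout this section $B\ge2D$.

### A. Following a Single Expert

For an interval $J$, let $S_J(m)=\sum_{n\in J}\big(X_n(a_n(m))-\rho_n\big)$. Expert $m$ is *clean* on $J$ if $S_{J'}(m)\le D$ for every subinterval $J'\subseteq J$, and *dirty* on $J$ otherwise. A feasible expert is clean on every interval.

To *follow $m$ on $J$*, the learner keeps a private copy of (1) that starts empty at the beginning of $J$. It takes the actions advised by $m$. Whenever a coordinate of the private queue exceeds $D$, it *skips* the next $L$ tasks of $J$ by keeping them local, and then resumes.

Each node is summarized by a vector $s_A(m)$. If $m$ is dirty on $A$, set $s_A(m)=0$. Otherwise set

$$s_A(m)=\begin{cases}\max[S_A(m),-D], & A\text{ a leaf},\\ \max[s_{A^-}(m)+s_{A^+}(m),-D], & A\text{ internal}.\end{cases} \tag{4}$$

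Let $\nu_A(m)$ be the number of nodes contained in $A$ on which $m$ is dirty, and let $\nu(m)$ be this number for the whole block.

**Lemma 1.**

*(a) While following an expert on $J$, the net work of every subinterval of $J$ is at most $2D$.*

*(b) Following $m$ on an interval of the block skips at most $L\nu(m)$ tasks. On a node $A$ it skips at most $L\nu_A(m)$.*

*(c) Following $m$ on $A$, or on each child of $A$, reveals $s_A(m)$ and whether $m$ is clean on $A$.*

*(d) Always $\|s_A(m)\|_\infty\le D$. If $m$ is clean on $A$, then $s_A(m)\ge S_A(m)$.*

The proof is given in Appendix A.

### B. Switching Without Accumulating Work

Let $g(z)=(2\sigma)^{-d}e^{-\|z\|_1/\sigma}$ be the Laplace density on $\mathbb R^d$, and let $g_s(z)=g(z-s)$. For $\|s\|_\infty\le2D$ we have $|g_s/g-1|\le e^{\varepsilon/8}-1\le\varepsilon/4$. Hence, for $\|s\|_\infty,\|t\|_\infty\le2D$ and $\theta\in[\varepsilon,1]$, the functions

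$$\psi^\theta_{s,t}=\frac{g_s-(1-\theta)g_t}{\theta},\qquad \chi_s=\frac{(1-\varepsilon)g-(1-2\varepsilon)g_s}{\varepsilon} \tag{5}$$

are probability densities lying between $g/2$ and $3g/2$.

**Lemma 2 (Transport).** *For such $\theta,t,s$ and $\|s'\|_\infty\le 2D$, there is a map that sends the law $\psi^\theta_{s,t}$ to the law $\psi^\theta_{s',t}$ and moves each coordinate by at most $3\sigma$. If $s'\ge s$, it decreases no coordinate.*

This is also proved in Appendix A.

The sampler keeps an *offset* $U\in\mathbb R^d$, which tracks cumulative net work, and a *flag*, which requests a pause to drain the queues. Initially $U\sim g$ and the flag is down. Every node $A$ receives an independent expert $m_A\sim w$. Every internal node is independently *marked* with probability $2\varepsilon$.

Apart from pauses, the sampler cuts the block into *pieces*. Each piece is a node served with one sampled expert $m$. To *close a piece with density $\psi$*, the sampler checks whether $m$ is dirty on it. If so, the piece is *bad*: the expert joins a set $\mathcal C$ of caught experts, and the flag is raised with probability $g(U)/(2\psi(U))\in[1/3,1]$. Otherwise nothing is done.

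---

**Algorithm 1** RUN($A$)

Write $m=m_A$, $s=s_A(m)$ and $s^\pm=s_{A^\pm}(m)$. Exactly one case applies.

1. *$A$ is a leaf and the flag is down.* Follow $m$ on $A$. Add $s$ to $U$. Close the piece $A$ with density $g_s$.

2. *$A$ is a leaf and the flag is up.* Lower the flag. With probability $1/2$, *pause*: keep all tasks of $A$ local. Otherwise follow $m$ on $A$, transport $U$ from $\psi^{1/2}_{0,0}=g$ to $\psi^{1/2}_{s,0}$, and close the piece $A$ with the latter density.

3. *$A$ is internal and unmarked.* Call RUN($A^-$), then RUN($A^+$).

4. *$A$ is marked.* Lower the flag. Follow $m$ on $A^-$ and add $s^-$ to $U$.
   - With probability $\chi_{s^-}(U)/(2g_{s^-}(U))$, *exit*: close the piece $A^-$ with density $\chi_{s^-}$ and call RUN($A^+$).
   - Otherwise *stay*: follow $m$ on $A^+$ and add $s^+$ to $U$. Transport $U$ from $\psi^\varepsilon_{s^-+s^+,s^+}$ to $\psi^\varepsilon_{s,s^+}$. Close the piece $A$ with the latter density.

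---

By Lemma 1(c), every vector is known when it is used. The exit probability lies in $[0,1]$ because $2g_s-\chi_s=\psi^\varepsilon_{s,0}\ge0$.

The idea is as follows. Suppose RUN($A^-$) turns the law $g$ into

$$\bar g_{A^-},\qquad\text{where }\ \bar g_J=\sum_m w(m)\,g_{s_J(m)}.$$

This is the law that would result from following one random expert on all of $A^-$. The learner cannot compute it. But it is linear in $w$, so the rare sample paths that do follow one expert on $A^-$ can each correct their own expert's share. The exit rule does this exactly:

$$(1-2\varepsilon)\,\bar g_{A^-}+\varepsilon\sum_mw(m)\,\chi_{s_{A^-}(m)}=(1-\varepsilon)\,g. \tag{6}$$

So RUN($A^+$) again starts from $g$. The paths that stay then supply what is missing:

$$(1-\varepsilon)\,\bar g_{A^+}+\varepsilon\sum_mw(m)\,\psi^\varepsilon_{s_A(m),\,s_{A^+}(m)}=\bar g_A. \tag{7}$$

However many switches occur inside $A$, the offset ends with the law it would have had with no switch at all.

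**Proposition 1 (Exact Marginals).** *Call RUN on the root. For every node $A$, given that RUN($A$) is called and given the flag at that time, $U$ has density $g$. Consequently:*

*(a) In case 4, exiting and staying each have probability $1/2$, whatever $m_A$ is.*

*(b) Given that a node is a piece, its expert has law $w$, and the offset at its closing has density at most $3g/2$.*

**Proposition 2 (Backlog).** *Let $y\ge1$ be an integer with $100\sigma y\le B$. If RUN is called on the root with empty queues, then with probability at least $1-4d\tau e^{-y}$ all queues stay at most $B-1$ through the end of the block.*

The proofs are given in Appendices B and C.

### C. The Learning Algorithm

Let $F_n=1$ if no node containing task $n$ is marked, and $F_n=0$ otherwise. Let $r(k,n)$ be the number of internal nodes that contain $n$ but not $k$. Then

$$f:=\mathbb E F_n=(1-2\varepsilon)^{h-1}\ge\tfrac12,\qquad \kappa_{kn}:=\mathbb E[F_n\mid F_k=1]=(1-2\varepsilon)^{r(k,n)}. \tag{8}$$

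For $n\ge k$, $\kappa_{kn}$ is nonincreasing in $n$, and $\kappa_{kk}=1$. With $p_n(i)=\sum_{m:a_n(m)=i}w(m)$, we estimate an expert's loss over the block by

$$\hat\Lambda(m)=\sum_{n\text{ not skipped or paused}}F_n\,\mathbb I\{a_n(m)=I_n\}\,\frac{\ell_n(I_n)}{p_n(I_n)}. \tag{9}$$

A marked node can remove a long stretch of data, so the variance of (9) can be of order $\tau^2$. This happens only when the differences between experts persist over time. A second kind of block profits from such persistence, and its gain pays for the variance.

---

**Algorithm 2** Laplace-EXP4 (Lap-EXP4)

If $KL\log M>N$, never offload. Otherwise let $h\geq 1$ be least such that $\tau\ge\sqrt{KLN/\log M}$, and start with uniform $w$. For each block, choose between steps 1 and 2 by a fair coin, then perform step 3.

1. *Explore.* Reset $U$, the flag and $\mathcal C$, draw new marks and experts, and call RUN on the root. Replace $w$ by $w^+(m)\propto w(m)\,e^{-\eta\hat\Lambda(m)}\,\mathbb I\{m\notin\mathcal C\}$.

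2. *Exploit.* Draw independently $m,m'\sim w$ and a uniform task $k$ of the block. Draw a task $k'\ge k$ of the block with $\mathbb P(k'\ge n\mid k)=\kappa_{kn}$. Follow $m$ up to and including $k$. On $(k,k']$, follow $m'$ with probability $\ell_k(I_k)$, and follow $m$ otherwise. Follow $m$ on the rest of the block. Leave $w$ unchanged.

3. *Drain.* Keep the next $L$ tasks local.

*Safeguard:* if $\|Q_n\|_\infty>B-1$ ever occurs, or no expert remains, stop offloading permanently.

---

**Theorem 1 (Regret and Delay of Lap-EXP4).** *There are absolute constants $C_0,C_1$ with the following property. Let*

$$B\ge C_0\,dD\log N\,\log(dN).$$

*Then Lap-EXP4 has delay at most $B$ on every sample path. On every sequence that satisfies Assumption 1 and has a feasible expert,*

$$R_N\le C_1\Big(\sqrt{KLN\log M}+LM_0\log N\Big). \tag{10}$$

The proof is given in Appendix D.

For one queue and $\rho_n$ bounded below by a positive constant, the smallest permitted $B$ gives

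$$\text{delay}=O(D\log^2N),\qquad R_N=O\big(\log N\sqrt{KDN\log M}+DM_0\log^3N\big).$$

Feasible experts enter only through $\log M$. Each infeasible expert adds a one-time cost of $O(D\log^3N)$.

### D. Application to Threshold Policies

Let the experts be a grid of $M\le\sqrt N$ confidence thresholds. Under the same condition on $\rho_n$, the error rate of Lap-EXP4 is within $\tilde O(D/\sqrt N)$ of that of the best threshold with delay at most $D$. This holds for arbitrary confidences, labels and service times, and there is no $1/V$ term. Group-specific thresholds are covered by using one expert for each vector of thresholds, although $M_0$ can then be exponential in the number of groups.

The Poisson model of [1] is also covered. Let $\rho_n$ be exponential with rate $\lambda$, and consider a threshold whose utilization is at most $\gamma<1$. Its net work increments $\xi_n$ are i.i.d., and for $t=1-\gamma$,

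$$\mathbb Ee^{t\xi_n}\le\frac{1+(e^t-1)\gamma/\lambda}{1+t/\lambda}\le1.$$

By a union bound over intervals, this threshold is feasible for $D=1+3\ln N/(1-\gamma)$, except with probability $1/N$. Assumption 1 fails with probability at most $Ne^{\lambda B}2^{-L}$, which is at most $1/N$ for some $L=O(\lambda B+\log N)$. For fixed $\lambda$ and $\gamma$, Lap-EXP4 therefore comes within $\tilde O(N^{-1/2})$ of the error rate of the best such grid threshold. In place of the utilization constraint, it enforces a hard delay bound of $O(\log^3N)$.

## IV. Lower Bounds

Theorem 1 allows the learner more delay than the comparator, and it has a term linear in the number of experts. Neither feature can be dropped.

**Theorem 2.** *Let $d=1$ and $\rho_n=1/2$.*

*(a) Let $K=1$, $M=2$ and $D=1$. Every algorithm with delay at most $1$ has regret $\Omega(N^{2/3}/\log N)$ on some sequence on which both experts are feasible.*

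*(b) Let $D=2$, $K<\min\{M,N\}$ and $B\ge1$. Every algorithm with delay at most $B$ has, on some sequence,*

$$R_N\ge\max\left\{\frac{\sqrt{KN}}{20},\ \frac{\min\{M,K^2,N\}}{18B}-B\right\}.$$

The proof is given in Appendix E.

In the setting of (a), raising the permitted delay from $1$ to $O(\log^2N)$ lowers the regret exponent from at least $2/3$ to $1/2$. In the setting of (b), take $B$ polylogarithmic and large enough for Theorem 1. The minimax regret is then

$$\tilde\Theta\big(\min\{N,\ \sqrt{KN}+M\}\big)\qquad\text{whenever } K<M\le\max\{K^2,\sqrt{KN}\}.$$

## V. Conclusion

A learner can match the accuracy of the best low-delay policy at the square-root rate while exceeding its delay by only a polylogarithmic factor. This holds for arbitrary sequences fixed in advance, even though labels and service times are seen only on offloaded tasks. The polynomial queues in drift-based guarantees are therefore not a necessary price of learning.

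Three questions remain open. We do not know the smallest delay factor that permits square-root regret. We do not know the optimal dependence on $M_0$ beyond the range in Section IV, which matters when there are many client groups. Finally, Lap-EXP4 is centralized and uses immediate feedback, and it would be useful to remove both requirements.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The private queue receives work only when it is at most $D$, so it never exceeds $D+1\le2D$. This gives (a). By Assumption 1, it is empty after $L$ skips.

For (b), associate with each exceedance the interval from the latest start or resumption up to that exceedance. The expert is dirty on this interval, and hence on the smallest node containing it. Two such intervals are separated by $L$ skipped tasks, so they cannot lie in the same leaf. They are disjoint, so they cannot both cross the midpoint of the same internal node. Their smallest enclosing nodes are therefore distinct, and these nodes lie inside $A$ when $J=A$. Each exceedance causes at most $L$ skips.

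For (c), up to the first exceedance the private queue is the expert's own queue started empty. So an exceedance occurs exactly when the expert is dirty, and otherwise all its work is observed. An expert that is dirty on a child of $A$ is dirty on $A$.

For (d), suppose $m$ is clean on $A$. The inequalities $s_A\ge-D$ and $s_A\ge S_A$ follow from (4) by induction. Let $W_n\in[0,D]^d$ be the queue of $m$ started empty at the beginning of $A$. For every node $J=[k,l]\subseteq A$, the difference $W_{l+1}-W_k$ is at least $S_J$ and at least $-D$. Induction on (4) gives $s_J\le W_{l+1}-W_k\le D$. ∎

*Proof of Lemma 2.* Change $s$ into $s'$ one coordinate at a time. When changing $s_j$, fix all coordinates of $z$ except $z_j$. The two densities have the same mass along this line, because integrating over $z_j$ removes the dependence on $s_j$. Map $z_j$ to the point $z_j'$ that has the same mass below it under the new density. This sends the old law to the new one. Increasing $s_j$ decreases the mass below every point, so in that case $z_j'\ge z_j$.

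Let $\Phi$ be the one-dimensional Laplace distribution function with scale $\sigma$. Both densities lie between $g/2$ and $3g/2$. Hence $\Phi(z_j')/\Phi(z_j)$ and $(1-\Phi(z_j'))/(1-\Phi(z_j))$ both lie in $[1/3,3]$, and $\ln(\Phi/(1-\Phi))$ changes by at most $2\ln3<3$. The derivative of this function is at least $\Phi'/\min\{\Phi,1-\Phi\}=1/\sigma$. Thus $|z_j'-z_j|\le3\sigma$. Each coordinate is moved only once. ∎

### B. Proof of Proposition 1

By the *density of $U$ on an event $E$* we mean the density of the measure $\mathbb P(U\in\cdot\,,E)$. The marks and experts in the subtree of $A$ are independent of everything that happens before RUN($A$) is called. So RUN($A$) depends on the past only through $U$ and the flag.

We prove the following by induction on the height of $A$. If RUN($A$) starts with $U\sim g$ and a fixed flag value, then:

1. the final offset has density $\bar g_A$;
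2. its density on the event that the final flag is up is a multiple of $g$;
3. at each recursive call, the density of $U$ on the event that this call is made with a given flag value is a multiple of $g$.

First note that if a piece is closed with density $\psi$, and $U$ does have conditional density $\psi$, then its conditional density on the event that the flag is raised is $g/2$ or $0$. In both cases this is a multiple of $g$.

*Leaves.* Given $m_A$ and that the leaf is not paused, the closing density named in cases 1 and 2 is the true one. This gives claim 2. Claim 1 is immediate in case 1. In case 2 it follows from $\frac12g+\frac12\psi^{1/2}_{s,0}=g_s$. Claim 3 is vacuous.

*Internal nodes.* With probability $1-2\varepsilon$ the node is unmarked, and the induction hypothesis applies to RUN($A^-$). These paths reach the call RUN($A^+$) with density $(1-2\varepsilon)\bar g_{A^-}$, whose flagged part is a multiple of $g$.

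Now condition on $A$ being marked and on $m_A$. After $A^-$ the offset has density $g_{s^-}$. Its density on exiting is $\frac12\chi_{s^-}$, and its density on staying is $\frac12\psi^\varepsilon_{s^-,0}$. Each has mass $1/2$. On staying, adding $s^+$ gives the conditional law $\psi^\varepsilon_{s^-+s^+,s^+}$, and the transport gives $\psi^\varepsilon_{s,s^+}$. So both closing densities in case 4 are the true ones.

By (6), the total density of $U$ at the call RUN($A^+$) is $(1-\varepsilon)g$. Its flagged part is a multiple of $g$, so its unflagged part is too. Apply the induction hypothesis to RUN($A^+$) separately for each flag value. This proves claim 3, and shows that these paths end with density $(1-\varepsilon)\bar g_{A^+}$, whose flagged part is a multiple of $g$. Adding the paths that stay and using (7) gives claims 1 and 2.

Claim 3 at the root is the first assertion of the proposition. The calculations above therefore apply to every call, which gives (a). They also show that the probability of each way of producing a piece does not depend on the sampled expert, and that each named closing density is correct. All these densities are at most $3g/2$, which gives (b). ∎

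### C. Proof of Proposition 2

We exclude two events.

First, there are at most $\tau$ pieces. By Proposition 1(b), except with probability $(1+\frac32\tau)de^{-y}$, we have $\|U\|_\infty\le\sigma y$ initially and at every closing. Pauses do not change $U$, so the same bound holds at the start of every piece.

Second, consider a bad piece that does not end the block. Given the past, the flag is raised with probability at least $1/3$. The next step is a call of RUN on a node whose marks have not been used. With probability at least $f\ge1/2$, no node on its leftmost path is marked, so its first leaf is entered with the flag still up. That leaf is paused with probability $1/2$. A pause therefore follows immediately with conditional probability at least $1/12$. By a union bound over the index of the first bad piece, the probability that some pause-free stretch contains more than $12y$ bad pieces is at most $\tau(11/12)^{12y}\le\tau e^{-y}$.

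The two probabilities sum to at most $4d\tau e^{-y}$. Suppose neither event occurs.

Call a piece *exceptional* if it is bad or comes from case 2. A piece from case 2 immediately follows a bad piece. So a maximal pause-free stretch has at most $24y$ exceptional pieces.

On a piece that is not exceptional, nothing is skipped, and the net work is at most the change in $U$. This follows from Lemma 1(d). When the sampler stays, we also use that $s\ge s^-+s^+$ by (4), so the transport does not decrease $U$.

On an exceptional piece, the net work is at most $4D$ by Lemma 1(a), and $U$ decreases by at most $2D+3\sigma$. The net work thus exceeds the change in $U$ by at most $6D+3\sigma\le4\sigma$.

A pause-free interval consists of consecutive whole pieces and at most two partial ones. The changes in $U$ telescope, so its net work is at most

$$2\sigma y+24y\cdot4\sigma+2\cdot4D\le99\sigma y\le B-1.$$

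The queues start empty, so they stay at most $B-1$ until the first pause. That pause empties them by Assumption 1, and the argument repeats. ∎

### D. Proof of Theorem 1

The safeguard ensures $Q_n+X_n(I_n)\le B$ on every path. If $KL\log M>N$, then (10) is trivial. Otherwise

$$L\le\sqrt{KLN/\log M}\le\tau\le2\sqrt{KLN/\log M}\le2N,\qquad h\le\log N+2.$$

Complete the last block and its drain with dummy tasks that have no loss, no work and service $B$. There are at most $3N/\tau$ blocks.

Take $y=\lceil\ln(12dN^2)\rceil$, and take $C_0$ large enough that $B\ge100\sigma y$. In an exploitation block that starts empty, the queues are at most $6D$ by Lemma 1(a). Step 3 empties any queues that are at most $B$. A feasible expert is never caught. By Proposition 2, the safeguard is therefore triggered with probability at most $12dNe^{-y}\le1/N$. Removing it changes the regret by at most $1$, so we analyze the algorithm without it.

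Fix a feasible expert $m^*$. Fix a block and condition on the past, so that $w$ is fixed and $w(m^*)>0$. Sums over tasks below run over this block. Write

$$\ell_{n,m}=\ell_n(a_n(m)),\qquad \bar\ell_n=\sum_mw(m)\ell_{n,m},\qquad \Delta=\sum_n(\bar\ell_n-\ell_{n,m^*}).$$

Let $\mathbb E_1$ and $\mathbb P_1$ refer to the case that the block explores, and define

$$\Omega=L\sum_mw(m)\nu(m),\qquad \Gamma=\mathbb E_1\sum_mw(m)\Big(\sum_nF_n(\ell_{n,m}-\bar\ell_n)\Big)^2.$$

Here $\Omega$ measures the harm done by dirty experts, and $\Gamma$ is the second moment that exploitation must pay for.

**Step 1: Loss when exploring.** Let $c_J$ be the probability that node $J$ is a piece. Pieces are disjoint, so $\sum_{J\supseteq A}c_J\le1$ for every node $A$. By Proposition 1(b) and Lemma 1(b), the expected number of skipped tasks is at most

$$\sum_Jc_J\sum_mw(m)L\nu_J(m)\le\Omega.$$

Each pause follows a bad piece, and the expected number of bad pieces is at most $\sum_mw(m)\nu(m)$. So the number $H$ of skipped or paused tasks satisfies $\mathbb E_1H\le2\Omega$. Using Proposition 1(b) again, the expected loss is at most

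$$\sum_Jc_J\sum_{n\in J}\bar\ell_n+\mathbb E_1H\le\sum_n\bar\ell_n+2\Omega. \tag{11}$$

**Step 2: Loss when exploiting.** Let $\Sigma_{kn}$ be the covariance of $\ell_{k,m}$ and $\ell_{n,m}$ for $m\sim w$. The loss is at most the number of skips plus

$$\sum_n\ell_{n,m}+\mathbb I\{m'\text{ is chosen}\}\sum_{k<n\le k'}(\ell_{n,m'}-\ell_{n,m}).$$

Expert $m$ is followed on at most three intervals and $m'$ on at most one. The expected number of skips is thus at most $4\Omega$.

The probability of choosing $m'$ is $\ell_{k,m}$ unless task $k$ is skipped. Up to task $k$, the learner acts as if it were following $m$ on the whole block. Given $m$, task $k$ is therefore skipped with probability at most $L\nu(m)/\tau$. Replacing the probability of choosing $m'$ by $\ell_{k,m}$ thus changes the expectation by at most $\Omega$.

Now $\mathbb E[\ell_{k,m}(\ell_{n,m'}-\ell_{n,m})]=-\Sigma_{kn}$ for fixed $k,n$. Also, by (8),

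$$\Gamma=f\sum_n\Sigma_{nn}+2f\sum_{k<n}\kappa_{kn}\Sigma_{kn}.$$

Since $\Gamma\ge0$, $f\le1$ and $\Sigma_{nn}\le1$, the expected loss is at most

$$\sum_n\bar\ell_n-\frac1\tau\sum_{k<n}\kappa_{kn}\Sigma_{kn}+5\Omega\ \le\ \sum_n\bar\ell_n-\frac\Gamma{2\tau}+1+5\Omega. \tag{12}$$

**Step 3: The weight update.** For a task $n$ in leaf $A$, put $i_n=a_n(m_A)$. Define

$$\Lambda(m)=\sum_nF_n\,\mathbb I\{a_n(m)=i_n\}\,\frac{\ell_n(i_n)}{p_n(i_n)}.$$

If $F_n=1$ and $n$ is neither skipped nor paused, then $I_n=i_n$. Hence $0\le\hat\Lambda\le\Lambda$ and $\sum_mw(m)(\Lambda(m)-\hat\Lambda(m))\le H$.

Given the marks, the contributions of different leaves to $\Lambda(m)$ are independent, and for $w(m)>0$ the mean of $\Lambda(m)$ is $\sum_nF_n\ell_{n,m}$. The second moment of one task's term, averaged over $m\sim w$, is at most $\sum_mw(m)/p_n(a_n(m))\le K+1\le2K$. By Cauchy–Schwarz, one leaf contributes at most $2KL^2$ to the averaged conditional variance. There are $\tau/L$ leaves.

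Set $b=\sum_nF_n\bar\ell_n$ and $x_m=\eta(b-\Lambda(m))$. Then $x_m\le\eta b\le1$, and

$$\mathbb E_1x_{m^*}=\eta f\Delta,\qquad \mathbb E_1\sum_mw(m)x_m=0,\qquad \mathbb E_1\sum_mw(m)x_m^2\le\eta^2(\Gamma+2KL\tau). \tag{13}$$

Because $e^{-t}$ is 1-Lipschitz for $t\ge0$, we have $e^{\eta(b-\hat\Lambda(m))}\le e^{x_m}+3\eta(\Lambda(m)-\hat\Lambda(m))$. Also, $1+x+x^2\ge\max\{e^x,3/4\}$ for $x\le1$. Therefore

$$\sum_{m\notin\mathcal C}w(m)e^{\eta(b-\hat\Lambda(m))}\le1+\sum_mw(m)(x_m+x_m^2)-\tfrac34w(\mathcal C)+3\eta H.$$

Let $G=\ln(w^+(m^*)/w(m^*))$. It equals $\eta(b-\hat\Lambda(m^*))$ minus the logarithm of the left side above. Using $\ln t\le t-1$,

$$G\ge x_{m^*}-\sum_mw(m)(x_m+x_m^2)+\tfrac34w(\mathcal C)-3\eta H.$$

Take expectations, apply (13), and use $1\le1/f\le2$:

$$\Delta\le\frac{\mathbb E_1G}{\eta f}+2\eta(\Gamma+2KL\tau)+12\Omega-\frac3{4\eta}\mathbb E_1w(\mathcal C). \tag{14}$$

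**Step 4: Harmful experts are caught.** Fix $m$ with $w(m)\nu(m)>0$. For each node $A$ on which $m$ is dirty, let $E_A$ be the event that $m_A=m$ and $A$ is a leaf or is marked. These events are independent. Let $T'$ count those that occur, and put $\mu=\mathbb E_1T'$. Then $\mu\ge2\varepsilon w(m)\nu(m)$ and $\mathbb E_1T'^2\le\mu+\mu^2$.

Let $T\le T'$ count the nodes for which, in addition, RUN($A$) is called and makes $A$ itself a piece. The call occurs with probability at least $f\geq 1/2$, independently of $E_A$. Given the call and $E_A$, the node is a piece with probability at least $1/2$, by cases 1 and 2 and Proposition 1(a). So $\mathbb E_1T\ge\mu/4$. If $T>0$, then $m$ is caught. The second moment inequality gives

$$\mathbb P_1(m\in\mathcal C)\ge\frac{(\mathbb E_1T)^2}{\mathbb E_1T^2}\ge\frac{\mu}{16(1+\mu)}\ge\frac{w(m)\nu(m)}{16\,(2h+w(m)\nu(m))}.$$

Since $\nu(m)\le2\tau/L$, we get $Lw(m)\nu(m)\le32(hL+\tau w(m))\,\mathbb P_1(m\in\mathcal C)$. Summing over $m$,

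$$\Omega\le32hL\,\mathbb E_1|\mathcal C|+32\tau\,\mathbb E_1w(\mathcal C). \tag{15}$$

**Step 5: Summation.** By (11) and (12), the expected regret against $m^*$ on the block and its drain is at most

$$\Delta-\frac\Gamma{4\tau}+\frac72\Omega+L+\frac12.$$

Substitute (14). The coefficient of $\Gamma$ becomes $2\eta-1/(4\tau)<0$, and that of $\Omega$ is less than $16$. Now substitute (15). The coefficient of $\mathbb E_1w(\mathcal C)$ is at most $512\tau-525\tau<0$. The expected regret on the block and its drain is therefore at most

$$\frac{\mathbb E_1G}{\eta f}+3KL+512hL\,\mathbb E_1|\mathcal C|.$$

In an exploitation block set $G=0$ and $\mathcal C=\emptyset$. Then each $\mathbb E_1$ in this bound is twice the expectation taken before the block's coin is tossed. Over all blocks, the values of $G$ telescope to at most $\ln M$. The sets $\mathcal C$ are disjoint and contain only infeasible experts. Hence

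$$R_N\le2800\,\tau\ln M+\frac{9KLN}{\tau}+1024\,hLM_0+1.$$

The bounds on $\tau$ and $h$ give (10). ∎

### E. Proof of Theorem 2

*Part (a).* We use Theorem 2 of [3], together with Yao's principle. For $T\ge6$, every two-armed bandit player that pays $1$ per switch, with the first pull counted as a switch, has expected regret at least $T^{2/3}/(100\log T)$ on some fixed loss sequence $\lambda_t(j)\in[0,1]$.

Let $T=\lfloor N/2\rfloor$ and group the tasks into pairs. A leftover task has no loss or work. In the pairs, set $X_n(1)=1$ and $\ell_n(0)=1$. Offloading the $j$th task of pair $t$ has loss $\lambda_t(j)/3$. Expert $j\in\{1,2\}$ offloads exactly the $j$th task of each pair, and has delay $1$.

An algorithm with delay at most $1$ never offloads two consecutive tasks. Define a bandit player that pulls arm 1 when the algorithm offloads the first task of the pair, and arm 2 otherwise. This player can supply all the feedback the algorithm needs.

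Let $z$ be the number of pairs with no offload. A switch from arm 2 to arm 1 must follow such a pair, so the player pays for at most $2z+2$ switches. If the player's loss in a round is $\lambda$, the algorithm's loss on that pair is $1+\lambda/3$ when it offloads, and $2\ge1+\lambda/3+2/3$ when it does not. So $3R_N+2$ is at least the player's expected regret including switching costs. This proves (a).

*Part (b).* With no work and one constant expert per action, the problem is a $(K+1)$-armed bandit. Its minimax regret is at least $\frac1{20}\min\{\sqrt{(K+1)N},N\}$ by Theorem 5.1 of [19]. This gives the first term.

For the second term, let $M'=\min\{M,K^2\}$ and $T=\lfloor\min\{M',N\}/2\rfloor$. Use $M'$ distinct experts $(i,j)\in\{1,\dots,K\}^2$, repeating some if $M>M'$. Expert $(i,j)$ advises $i$ on odd tasks and $j$ on even tasks. On the first $2T$ tasks, action $0$ has loss $1$ and all other actions have loss $0$. Later tasks have no loss or work. Let $Z$ be the number of the first $2T$ tasks that the algorithm keeps local.

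Under the law $\mathbb P_0$, the values $X_n(i)$ with $i\ge1$ and $n\le 2T$ are independent fair bits. Then $Q_n\in[0,B]$ is a multiple of $1/2$. An offload increases $Q_n^2$ by at least $1/8$ in conditional expectation, and a local task decreases it by at most $B$. Hence

$$B^2\ge\frac{2T-\mathbb E_0Z}{8}-B\,\mathbb E_0Z,\qquad\text{so}\qquad \mathbb E_0Z\ge\frac{2T}{9B}-B.$$

The law $\mathbb P_{(i,j)}$ is the same, except that $X_{2t}(j)=1-X_{2t-1}(i)$ for all $t\le T$. Under this law, expert $(i,j)$ has no loss and delay at most $3/2$. The average regret is therefore $\mathbb E_{(i,j)}Z$.

Consider a transcript in which $(I_{2t-1},I_{2t})\ne(i,j)$ for all $t\le T$. It has the same probability under $\mathbb P_{(i,j)}$ as under $\mathbb P_0$, because it never contains both bits of a dependent pair. Every transcript has this property for at least $M'-T\ge M'/2$ experts. Hence

$$\frac1{M'}\sum_{(i,j)}\mathbb E_{(i,j)}Z\ge\frac12\mathbb E_0Z\ge\frac{\min\{M,K^2,N\}}{18B}-B.$$

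Some fixed sequence attains at least this average. ∎
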